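# The Strong Growth Constant of a Finite MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for stochastic softmax policy gradient (PG) have been derived from a strong growth condition, which bounds the second moment of the stochastic gradient by $\varrho$ times the norm of the true gradient. For Markov decision processes (MDPs), the known value of $\varrho$ changes with the policy and can be infinite. We ask whether one constant serves all policies, and how large it must be. Up to polynomial factors, the best constant is $1/\Delta$, where $\Delta$ is the smallest absolute advantage of switching one action in a deterministic policy. For bandits we obtain $\varrho\le 3.63/\Delta$, with an optimal numerical factor and no dependence on the number of arms. For a uniformly random MDP with $S$ states and $K$ actions, however, $\varrho=K^{(1+o(1))S}$. When $K\ge3$, the step-size at which expected improvement first fails is correspondingly $K^{-(1+o(1))S}$. We then identify the condition that holds without exponential constants. For any transition kernel with bounded concentrability and randomly perturbed rewards, the noise decays as $1/\ln(1/\|\nabla f\|_1)$, and this rate cannot be improved.

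**Keywords:** Policy Gradient, Strong Growth Condition, Random MDPs

## 1. Introduction

The noise in a stochastic softmax policy gradient shrinks as the policy becomes deterministic. Mei et al. [14] expressed this as a variant of the strong growth condition (SGC) [15]. For a $K$-armed bandit whose mean rewards are $\Delta$-separated, the stochastic gradient $g$ satisfies $\mathbb E\|g\|_2^2\le\varrho\|\nabla f\|_2$ with $\varrho=8K^{3/2}/\Delta^2$. Lu et al. [10, 11] showed that a factor $1/\Delta$ is necessary, extended the inequality to MDPs, and used it to analyze exponentially decreasing step-sizes.

The MDP inequality [10, Theorem 8] differs from the bandit one in an important way. Its constant involves $\min_{a\ne a'}|Q^\pi(s,a)-Q^\pi(s,a')|$ at the *current* policy. If two policies rank a pair of actions in opposite orders, this gap vanishes at a policy between them, and the constant is infinite. A convergence proof needs one constant for all iterates. We therefore ask what the strong growth constant of an MDP is, and how quickly the noise really vanishes near stationary points. To our knowledge, neither question has been studied.

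**Contribution 1:** In Section 3, we improve the bandit constant from $8K^{3/2}/\Delta^2$ to the optimal $\sqrt{8\zeta(2)}/\Delta$.

**Contribution 2:** In Section 4, we determine the constant of every MDP with positive rewards up to polynomial factors. Only ties at deterministic policies matter. The lower bound persists along the iterates and, with Bernoulli rewards, for every unbiased estimator. Deciding whether the constant is infinite is NP-complete.

**Contribution 3:** In Section 5, we prove our main result, a logarithmic growth condition that involves no gap. It holds with high probability for every transition kernel with random rewards. Uniformly random MDPs attain it, and their SGC constant is $K^{(1+o(1))S}$.

**Contribution 4:** In Section 6, we show that on random MDPs the same exponential scale determines which step-sizes improve the objective in expectation.

## 2. Problem Formulation and Background

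We consider an MDP with $S$ states, $K\ge2$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. As in [11], the initial state is uniform. Let $H=1/(1-\gamma)$ and $r_{\min}=\min_{s,a}r(s,a)$.

A policy $\pi$ has value $V^\pi$, action-value $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$ and occupancy $D^\pi(s)=\sum_{t\ge0}\gamma^t\Pr[s_t=s]$. Thus $D^\pi(s)\ge1/S$ and $\sum_sD^\pi(s)=H$. The concentrability coefficient is $C_\infty=\max_{\pi,s}SD^\pi(s)/H$. For the softmax policy $\pi(a|s)\propto e^{\theta(s,a)}$, the objective and its gradient are
$$f=\frac1S\sum_sV^\pi(s),\qquad \nabla f(s,a)=D^\pi(s)\,\pi(a|s)\,A^\pi(s,a).$$
We study the importance sampling estimator of [10, 12].

**Update 1** *(Stochastic Softmax PG)* Draw $a_s\sim\pi(\cdot|s)$ in every state and set $\theta^+=\theta+\eta g$, where
$$g(s,\cdot)=D^\pi(s)\,Q^\pi(s,a_s)\,\big(e_{a_s}-\pi(\cdot|s)\big).$$

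In the bandit setting, $f=\pi^\top r$ and $g=R\,(e_a-\pi)$, where $a\sim\pi$ and the reward $R\in[0,1]$ has mean $r(a)$.

We call $N=\mathbb E\|g\|_2^2$ the *noise*. The *strong growth constant* $\varrho$ is the least number such that $N\le\varrho\|\nabla f\|_2$ for all $\theta$, and is infinite if there is none. All these quantities extend continuously to policies with zero entries, so we may test inequalities at such policies.

The noise is governed by how randomized the policy is. Let
$$u_s=1-\|\pi(\cdot|s)\|_2^2=\sum_a\pi(a|s)\|e_a-\pi(\cdot|s)\|_2^2,\qquad \bar u=\frac1S\sum_su_s.$$
Since $r_{\min}\le Q^\pi\le H$,
$$\frac{r_{\min}^2}{S}\,\bar u\;\le\;N\;\le\;H^2\sum_sD^\pi(s)^2u_s\;\le\;\sigma^2\bar u,\qquad \sigma^2:=\frac{H^4C_\infty^2}{S}.\tag{1}$$

Finally, we define the *switching gap*
$$\Delta=\min\big\{|A^v(s,a)|:\ v\text{ a deterministic policy},\ s\text{ a state},\ a\ne v(s)\big\}.$$
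For a bandit, this is the usual reward gap $\min_{a\ne a'}|r(a)-r(a')|$.

## 3. Strong Growth for Bandits

The upper bound of [14] and the two-armed lower bound of [10, Theorem 7] differ by a factor of order $K^{3/2}/\Delta$. The next theorem, proved in Appendix B, removes this factor. Here $\zeta(2)=\sum_{j\ge1}j^{-2}$.

**Theorem 1** *Every bandit satisfies $\varrho\le\sqrt{8\zeta(2)}/\Delta\le3.63/\Delta$. No smaller universal constant can replace $\sqrt{8\zeta(2)}$.*

## 4. Strong Growth for MDPs

A tie at a stochastic policy does not by itself violate the SGC, because other states can keep the gradient large. If the entire gradient is small, the policy has nearly the same values as its deterministic rounding. This leads to the following characterization. The results of this section are proved in Appendix C.

**Theorem 2** *If $r_{\min}>0$, then $\varrho<\infty$ if and only if $\Delta>0$, and*
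$$\frac{r_{\min}^2}{9S^2H^2\Delta}\le\varrho\le\frac{6SK^{3/2}H^5}{\Delta}.$$
*Moreover, run Update 1 from any $\theta_1$ with deterministic step-sizes $0<\eta_t\le1/(2H^2)$ such that $\sum_t\eta_t=\infty$. Any constant for which the SGC holds almost surely at all iterates obeys the same lower bound.*

Replacing $Q^\pi$ by the exact advantage in Update 1 gives $N\le2H^2\|\nabla f\|_1$. Once rewards have to be sampled, however, baselines and other variance reduction techniques cannot remove $\Delta$.

**Theorem 3** *Suppose the rewards are Bernoulli, and let $w=\min_{s,a}r(s,a)(1-r(s,a))>0$. Consider any gradient estimator that is unbiased for every reward table and uses at most $n$ reward samples per state-action pair. It may know $P$. Its strong growth constant is at least $w/(48nS^2H^2\Delta)$.*

Lu et al. [10] call step-sizes that depend on $\varrho$ impractical because the environment is unknown. For MDPs, the difficulty remains when the environment is known.

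**Theorem 4** *Given an MDP with rational data and positive rewards, deciding whether $\varrho=\infty$ is NP-complete, even for $K=2$ and $\gamma=1/2$.*

## 5. A Logarithmic Growth Condition

The constant $\varrho$ is determined by the single worst policy. To describe the noise at every gradient scale, define
$$U(x)=\sup\{\bar u:\|\nabla f\|_1<x\},\qquad \Phi(x)=\sup\{N:\|\nabla f\|_1<x\}.$$
The SGC gives $\Phi(x)\le\varrho x$. The following bound, proved in Appendix D, involves no gap.

**Theorem 5** *Fix $K$, $\gamma$, $\phi\ge1$ and $\epsilon\in(0,1)$. There is $x_0>0$, depending only on these, such that the following holds for every $S$ and every kernel. If the $r(s,a)$ are independent with densities at most $\phi$, then with probability at least $1-e^{-\epsilon S/16}$, for all $0<x\le x_0$,*
$$U(x)\le\frac{(1+\epsilon)\ln K}{2\ln(1/x)},\qquad\text{and hence}\qquad\Phi(x)\le\sigma^2\,\frac{(1+\epsilon)\ln K}{2\ln(1/x)}.$$

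The logarithm comes from counting. A policy with gradient of size $x$ can randomize substantially only between actions that are tied to precision about $x$. A fixed deterministic policy has $k$ given ties with probability about $x^k$, and there are $K^S$ such policies. The number of simultaneous ties should therefore be at most
$$\lambda(x):=\frac{S\ln K}{\ln(1/x)}.$$

We show that this many ties actually occur. A *uniformly random MDP* has rewards uniform on $[0,1]$ and rows $P(\cdot|s,a)$ uniform on the simplex, all independent. For these MDPs, "with high probability" means with probability tending to one as $S\to\infty$, with $K,\gamma,\epsilon$ fixed. The next two results are proved in Appendix E.

**Theorem 6** *For $\epsilon\in(0,1)$ there is $C=C(K,\gamma,\epsilon)$ such that a uniformly random MDP satisfies, with high probability,*
$$K^{(1-\epsilon)S}\le\varrho\le K^{(1+\epsilon)S}$$
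*and, for all $0<x\le e^{-C\sqrt S}$,*
$$\frac{\lfloor(1-\epsilon)\lambda(x)\rfloor}{2S}\le U(x)\le\frac{(1+\epsilon)\lambda(x)}{2S},\qquad\frac{\lfloor(1-\epsilon)\lambda(x)\rfloor}{36S^2}\le\Phi(x)\le\frac{25KH^4\lambda(x)}{S^2}.$$

For suitable kernels, the logarithmic law is also tight at gradient scales that do not shrink with $S$.

**Corollary 7** *Fix $K,\gamma,\epsilon$. For every sufficiently small $x$, there is a sequence of kernels with $S\to\infty$ and $C_\infty\le5\sqrt K$ such that, for independent uniform rewards and with probability tending to one,*
$$U(x)\ge\frac{(1-\epsilon)\ln K}{2\ln(1/x)},\qquad\Phi(x)\ge\frac{(1-\epsilon)\ln K}{36\,S\ln(1/x)}.$$

Thus Theorem 5 has the optimal leading constant for $U$. For $\Phi$, it is optimal up to a factor depending on $K$ and $\gamma$.

The fast phase in [10, Theorem 3] starts when the step-size $\eta_0(\beta/T)^{t/T}$ falls below $1/(4\varrho)$. For fixed $\eta_0,\beta$ and a random MDP, Theorem 6 shows that this phase is empty unless $T\ge K^{(1-o(1))S}$.

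The trade-off between the number and the precision of ties parallels random number partitioning [5] and vector balancing [2, 16], from which we borrow the second moment method. Our constraints are nonlinear in the policy, so we impose them one at a time on a shrinking set of policies. The conditioning argument for Theorem 5 is familiar from smoothed analysis [1].

## 6. Step-Sizes for Expected Improvement

With exact gradients, softmax PG improves the objective for every step-size [8]. With stochastic gradients, Mei et al. [14] obtain expected improvement on bandits for $\eta$ of order $\Delta^2/K^{3/2}$, by combining the SGC with non-uniform smoothness [13]. Part (a) below follows their argument with our constants. Part (b) shows that the resulting exponential restriction is necessary. The proof is in Appendix F.

**Theorem 8**

*(a) For all $\theta$, Update 1 satisfies $\mathbb Ef(\theta^+)\ge f(\theta)+\frac\eta2\|\nabla f(\theta)\|_2^2$, provided $\eta\le\Delta/20$ for bandits, or $\eta\le\Delta/(144S^2K^2H^7)$ for MDPs.*

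*(b) Let $K\ge3$ and $\epsilon\in(0,1)$. For a uniformly random MDP, with high probability, the inequality in (a) holds for every $\eta\le K^{-(1+\epsilon)S}$, whereas for every $\eta\in[K^{-(1-\epsilon)S},1]$ there is a $\theta$ with $\mathbb Ef(\theta^+)<f(\theta)$.*

Expected improvement does not keep the probability of the optimal action large. Part (a) is therefore consistent with the finding of Lattimore [7], in a diffusion model, that small regret can require $\eta=\mathcal O(\Delta^2)$.

## 7. Discussion

Almost every MDP satisfies the SGC, but for a typical MDP the constant is comparable to the number of deterministic policies. The guarantee available without exponential constants is logarithmic in the gradient norm.

Our lower bounds concern the worst policy, or the worst reachable iterate. They do not say that a typical run visits such a policy, and they are not lower bounds on convergence time. They indicate that an analysis with polynomial constants must use more than a uniform SGC, for example information about where the iterates are likely to go. We leave open the behaviour of $U(x)$ for uniformly random MDPs when $x>e^{-C\sqrt S}$, and Theorem 8(b) for $K=2$.

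## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[2] K. Costello. Balancing Gaussian vectors. *Israel Journal of Mathematics*, 2009.

[3] R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.

[4] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[5] N. Karmarkar, R. Karp, G. Lueker, and A. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 1986.

[6] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[7] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[8] J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

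[9] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[10] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Practical principled policy optimization for finite MDPs. *OPT Workshop on Optimization for Machine Learning*, 2023.

[11] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. arXiv:2405.13136, 2024.

[12] J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

[13] J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

[14] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.

[15] M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

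[16] P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.

# Supplementary Material

## Appendix A. Definitions and Basic Lemmas

For a policy $\pi$, let $G_s=\sum_a\pi(a|s)|A^\pi(s,a)|$ and $G=\max_sG_s$. Since $D^\pi\ge1/S$,
$$\sum_sG_s\le S\|\nabla f\|_1,\qquad G\le S\sqrt K\,\|\nabla f\|_2.\tag{2}$$

**Lemma 9** *For policies $\pi,\pi'$, let $b(s)=\sum_a\pi'(a|s)A^\pi(s,a)$. Then $\|A^{\pi'}-A^\pi\|_\infty\le2H\|b\|_\infty$.*

**Proof** The performance difference identity [4] states that $V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}b$. Hence both $V$ and $Q$ change by at most $H\|b\|_\infty$. ∎

**Lemma 10** *If $\pi$ is supported on pairs with $|A^v(s,a)|\le\delta$, then $\|\nabla f(\pi)\|_1\le3H^2\delta$.*

**Proof** By Lemma 9, $|A^\pi|\le\delta+2H\delta\le3H\delta$ on the support of $\pi$. The weights $D^\pi(s)\pi(a|s)$ sum to $H$. ∎

The next lemma is a form of the line theorem of [3]. It says that varying one state gives a bandit with shifted logits.

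**Lemma 11** *Fix a deterministic policy $v$ and a state $s$. There are $\alpha\ge1/S$ and $c_a\in[1/H,1]$, independent of the rewards, such that every $\pi$ that agrees with $v$ outside $s$ satisfies*
$$f(\pi)=f(v)+\alpha\sum_a\nu_a\frac{A^v(s,a)}{c_a},\qquad\nu_a:=\frac{c_a\pi(a|s)}{\sum_bc_b\pi(b|s)}.$$

**Proof** By the performance difference identity, $f(\pi)-f(v)=D^\pi(s)\sum_a\pi(a|s)A^v(s,a)$. Let $\alpha=\mathbb E\gamma^\tau$, where $\tau\ge0$ is the first visit to $s$. Let $c_a=1-\mathbb E\gamma^{\tau_a}$, where $\tau_a\ge1$ is the return time to $s$ after playing $a$ there. Neither depends on $\pi(\cdot|s)$. Summing over successive visits gives $D^\pi(s)=\alpha/\sum_ac_a\pi(a|s)$. ∎

## Appendix B. Proof of Theorem 1

Assume $\Delta>0$. The numbers $y_a=(r(a)-f)/\Delta$ are 1-separated, and $\|\nabla f\|_2^2=\Delta^2\sum_a\pi_a^2y_a^2$. Let $a_0$ minimize $|y_a|$, and put $t=\min\{|y_{a_0}|,1/2\}$ and $q=1-\pi_{a_0}$.

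Suppose $y_{a_0}\ge0$; the other case is symmetric. The $j$-th point above $y_{a_0}$ is at least $j+t$, and the $j$-th point below it is at most $-(j-t)$. Therefore
$$\sum_{a\ne a_0}y_a^{-2}\le F(t):=\sum_{j\ge1}\big[(j-t)^{-2}+(j+t)^{-2}\big].$$
By Cauchy–Schwarz,
$$\|\nabla f\|_2^2/\Delta^2\ge q^2/F(t)+(1-q)^2t^2.$$
Also, $N\le1-\|\pi\|_2^2\le2q(1-q/2)$. As $4F(0)=8\zeta(2)$, it suffices to show
$$(1-q/2)^2\le\frac{F(0)}{F(t)}+F(0)\frac{(1-q)^2}{q^2}\,t^2.\tag{3}$$

We have $F(0)=2\zeta(2)$ and $F(1/2)=6\zeta(2)-4$. The function $F$ is a power series in $t^2$ with positive coefficients, so it is increasing and convex in $t^2$. Its chord gives $F(t)\le F(0)(1+3.14t^2)$.

- If $q\le0.505$, the right side of (3) is at least $1-3.14t^2+3.16t^2\ge1$.
- If $q>0.505$, the left side is less than $0.56<F(0)/F(1/2)$.

This proves the upper bound.

For sharpness, take arms $j=-m,\dots,m$ with deterministic rewards $1-(m-j)\Delta$. Set $\pi_j=\tau/j^2$ for $j\ne0$, and let $Z=2\sum_{j=1}^mj^{-2}$. Then $\|\nabla f\|_2=\tau\Delta\sqrt Z$ and $N\ge(1-2m\Delta)^2(2\tau Z-\mathcal O(\tau^2))$. Letting $\tau\to0$ gives $\varrho\Delta\ge2\sqrt Z(1-2m\Delta)^2$. Now let $\Delta\to0$ and then $m\to\infty$. ∎

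## Appendix C. Strong Growth Proofs for MDPs

Throughout this appendix, $(v,s,b)$ attains the minimum that defines $\Delta$, and $a=v(s)$.

### C.1. Proof of Theorem 2

**Upper bound.** Given $\pi$, let $\hat v$ choose a most likely action in each state. That action has probability at least $1/K$, so $|A^\pi(s',\hat v(s'))|\le KG$ for all $s'$. By Lemma 9, every $a'\ne\hat v(s')$ satisfies
$$\Delta\le|A^{\hat v}(s',a')|\le|A^\pi(s',a')|+2HKG.$$
Multiplying by $\pi(a'|s')$ and summing gives $\Delta\,(1-\pi(\hat v(s')|s'))\le3HKG$. Hence $u_{s'}\le6HKG/\Delta$. By (1) and (2),
$$N\le H^4\max_{s'}u_{s'}\le6SK^{3/2}H^5\|\nabla f\|_2/\Delta.$$

**Lower bound.** Let $\pi$ agree with $v$ outside $s$ and mix only $a$ and $b$ at $s$, with $u_s\ge1/3$. By (1) and Lemma 10,
$$N\ge r_{\min}^2/(3S^2),\qquad\|\nabla f\|_2\le3H^2\Delta.\tag{4}$$
This proves the bound, including $\varrho=\infty$ when $\Delta=0$.

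**Along the iterates.** Consider the sample path that always draws $v(s')$ at each $s'\ne s$, and at $s$ draws whichever of $a,b$ has the smaller logit. Every finite prefix has positive probability. An almost sure SGC must therefore hold along this path and at its limit policies. It suffices to find a limit policy of the form used in (4).

In every state, the effective step $h_t=\eta_tDQ$ lies in $[\eta_tr_{\min}/S,\,1/2]$, so $\sum_th_t=\infty$.

Let $q_t$ be the probability of the actions other than $a,b$ at $s$. Their logits never increase, while $\theta(s,a)+\theta(s,b)$ increases by $h_tq_t$. If $\liminf q_t>0$, this sum diverges, which forces $q_t\to0$. Hence $\liminf q_t=0$. At $s'\ne s$, the probability of $v(s')$ is increasing, and the same argument shows that it tends to one.

Finally, $\theta(s,a)-\theta(s,b)$ moves in the direction of zero by an amount in $[h_t,2h_t]$. It therefore enters $[-1,1]$ and stays there. Some limit policy thus has the required support and $u_s\ge2e/(1+e)^2>1/3$. ∎

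### C.2. Proof of Theorem 3

In Lemma 11, take the policy with $\nu_a=\nu_b=1/2$. There $\nabla f(s,b)=\alpha A^v(s,b)/(4c_b)$. Since $V^v$ does not depend on $p:=r(s,b)$, this coordinate is affine in $p$ with slope at least $1/(4S)$.

Fix all other reward means. The estimator is a function of $n$ Bernoulli$(p)$ variables and of independent randomness whose law does not involve $p$. By the Cramér–Rao inequality, its $(s,b)$ coordinate has variance at least $p(1-p)/n$ times the squared slope. The slope is continuous in the policy. Along softmax policies converging to the chosen policy, we thus have $\liminf N\ge w/(16nS^2)$. By Lemma 10, the gradient norm has limit at most $3H^2\Delta$. ∎

### C.3. Proof of Theorem 4

By Theorem 2, $\varrho=\infty$ exactly when $\Delta=0$. A triple $(v,s,b)$ certifies this and can be checked by solving a linear system.

For hardness we reduce from PARTITION [6]. Given positive integers $w_1,\dots,w_n$ with sum $W$, take states $0,1,\dots,n,z$. In each of $1,\dots,n,z$, both actions lead to $z$, and their rewards are $1/4$ and $3/4$. In state $0$, action 1 has reward $1/4$ and leads to $i$ with probability $w_i/W$. Action 2 has reward $3/8$ and leads to $z$.

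Switching an action outside state $0$ has advantage $\pm1/2$. If a deterministic policy earns $1/2+\xi_i/4$ at $i$, with $\xi_i=\pm1$, and earns $r_z$ at $z$, then
$$Q(0,1)-Q(0,2)=\frac{\sum_i\xi_iw_i}{8W}+\frac18-\frac{r_z}2.$$
This vanishes exactly when $r_z=1/4$ and $\sum_i\xi_iw_i=0$. ∎

## Appendix D. Proof of Theorem 5

Fix an integer $\ell\ge\ell_0$, where $\ell_0$ is sufficiently large in terms of $K,\gamma,\phi,\epsilon$. Let $x=e^{-\ell}$ and suppose $\|\nabla f(\pi)\|_1<x$.

**Step 1: Rounding the policy.** Let $B=\{s:G_s>\ell^3x\}$. By (2), $|B|\le S/\ell^3$. Define a policy $v$ as follows. Outside $B$, it plays a most likely action of $\pi$. On $B$, it rounds $\pi(\cdot|s)$ to a distribution whose entries are multiples of $1/\lceil e^\ell\rceil$, moving each entry by at most $x$.

Then $|\sum_av(a|s)A^\pi(s,a)|$ is at most $K\ell^3x$ outside $B$, and at most $KHx$ on $B$. Let
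$$J=\{(s,a):s\notin B,\ v(a|s)=0,\ \pi(a|s)\ge1/(K\ell^2)\}.$$
On $J$ we have $|A^\pi|\le K\ell^5x$, so Lemma 9 gives
$$|A^v(s,a)|\le\delta:=3KH^2\ell^5e^{-\ell}\qquad\text{for all }(s,a)\in J.\tag{5}$$

If $s\notin B$ has $j$ pairs in $J$, then $j+1$ actions carry mass at least $1-\ell^{-2}$. Hence
$$u_s\le1-\frac{(1-\ell^{-2})^2}{j+1}\le\frac j2+\frac2{\ell^2}.$$
Summing over all states gives
$$\bar u\le|J|/(2S)+3/\ell^2.\tag{6}$$

**Step 2: Counting ties.** The policy $v$ belongs to a family that does not depend on the rewards. Choosing $B$, the rounded rows and the remaining actions bounds its size by
$$K^S\big(e\ell^3(e^\ell+2)^K\big)^{S/\ell^3}\le K^{(1+\epsilon/8)S}.$$
Let $k=\lceil(1+\epsilon/2)S\ln K/\ell\rceil\ge S/(2\ell)$. There are at most $(eSK/k)^k\le(2eK\ell)^k$ sets of $k$ state-action pairs.

Fix $v$ and $k$ pairs outside its support, and condition on all other rewards. This determines $V^v$. Each of the $k$ advantages is then its own independent reward plus a constant. They all satisfy (5) with probability at most $(2\phi\delta)^k$.

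For large $\ell_0$ we have $4eK\ell\phi\delta\le e^{-(1-\epsilon/16)\ell}$. Also $(1+\epsilon/8)S\ln K\le(1-\epsilon/4)k\ell$. The probability that some policy has $|J|\ge k$ is therefore at most
$$e^{-3\epsilon k\ell/16}\le e^{-\epsilon(\ell+S)/16},$$
because $k\ell\ge\max\{\ell,S/2\}\ge(\ell+S)/3$.

**Step 3: All scales.** These probabilities sum over $\ell\ge\ell_0$ to at most $e^{-\epsilon S/16}$. Outside the exceptional event, (6) gives
$$U(e^{-\ell})\le\frac{(1+\epsilon/2)\ln K}{2\ell}+\frac3{\ell^2}\qquad\text{for all }\ell\ge\ell_0.$$
For general $x\le x_0:=e^{-\ell_0}$, take $\ell=\lfloor\ln(1/x)\rfloor$ and use that $U$ is nondecreasing. The bound on $\Phi$ follows from (1). ∎

## Appendix E. Proofs for Random MDPs

### E.1. The Random Kernel

For $y\in\mathbb R^S$, let $y^\circ$ denote $y$ minus its average. If $p$ is uniform on the simplex, then
$$\operatorname{Var}\langle p,y\rangle=\frac{\|y^\circ\|_2^2}{S(S+1)},\qquad\mathbb Ep_j^m\le\frac{m!}{S^m}.\tag{7}$$
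The variable $\langle p,y\rangle$ is log-concave, being a linear image of the uniform law on a convex set. We will use that a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [9, Lemma 5.5].

Let $M$ be the $SK\times S$ matrix with rows $M_{s,a}=P(\cdot|s,a)-\mathbf 1/S$.

**Lemma 12** *With high probability, $\|M\|_{\rm op}\le S^{-1/8}$ and $C_\infty\le5\sqrt K$.*

**Proof** The rows are independent and centered. By (7), $\mathbb E\|M_i\|_2^4\le24/S^2$, and $\mathbb E\langle M_i,M_j\rangle^2\le S^{-3}$ for $i\ne j$. Hence
$$\mathbb E\|M\|_{\rm op}^4\le\mathbb E\|MM^\top\|_F^2\le(24K+K^2)/S,$$
and Markov's inequality gives the first claim.

For a fixed column $j$, the $SK$ variables $(SP_{ij})^2$ are independent, with means at most 2 and bounded fourth moments. Their sum exceeds $3SK$ with probability $\mathcal O(S^{-2})$. So, with high probability, every column of $P$ has norm at most $\sqrt{3K/S}$.

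For any policy, let $d=D^\pi/H$ and $\mu(s,a)=d(s)\pi(a|s)$. Then
$$d=(1-\gamma)\mathbf 1/S+\gamma P^\top\mu=\mathbf 1/S+\gamma M^\top\mu.$$
Since $\|\mu\|_2\le\|d\|_2$, the second expression gives $\|d\|_2\le2/\sqrt S$ for large $S$. The first then gives $Sd(s)\le1+2\sqrt{3K}\le5\sqrt K$. ∎

### E.2. Finding Many Simultaneous Ties

**Lemma 13** *For $\epsilon\in(0,1)$ there is $c=c(K,\gamma,\epsilon)>0$ such that the following holds with high probability. For every integer $1\le k\le c\sqrt S$, there are a deterministic policy $v$ and $k$ states $s$ with*
$$v(s)=1,\qquad r(s,1)\ge1/3,\qquad|A^v(s,2)|\le\delta:=K^{-(1-\epsilon)S/k}.$$
*If $K\ge3$, these states also satisfy $A^v(s,3)\ge1/6$.*

**Proof** Fix a set $I$ of $\lfloor\epsilon S/4\rfloor$ states. Let $\Pi_0$ be the set of deterministic policies that play action 1 on $I$. Reveal the whole MDP except the rewards and transition rows of the pairs $(s,2)$ with $s\in I$. This determines $V^v$ for every $v\in\Pi_0$.

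Steps 1 and 2 concern only the revealed data and hold with high probability. In particular, Lemma 12 bounds the operator norm of the revealed rows of $M$.

**Step 1: Few policies have similar values.** Call $v,v'\in\Pi_0$ *close* if $\|(V^v-V^{v'})^\circ\|_2\le\kappa\sqrt S$. We claim that, for small $\kappa=\kappa(K,\epsilon)>0$, each $v$ is close to at most $m:=K^{\epsilon S/4}$ policies.

Write $r^v$ and $M^v$ for the rewards and rows selected by $v$. The Bellman equation gives
$$\|(V^v-r^v)^\circ\|_2\le\|M^vV^v\|_2\le HS^{3/8}.$$
For large $S$, closeness therefore implies $\|r^{v'}-r^v-t\mathbf 1\|_2\le3\kappa\sqrt S$ for some $t\in\kappa\mathbb Z\cap[-1,1]$. Hence $|r^{v'}(s)-r^v(s)-t|\le\sqrt\kappa$ outside an exceptional set of at most $9\kappa S$ states.

Call $s\notin I$ *crowded* if two of its rewards are within $2\sqrt\kappa$ of each other. These events are independent, each with probability at most $2K^2\sqrt\kappa$. With high probability, at most $3K^2\sqrt\kappa\,S$ states are crowded.

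Given $v$ and $t$, the action of $v'$ is determined at every state that is neither crowded nor exceptional. The number of policies close to $v$ is thus at most
$$(2/\kappa+1)\,\big(e/(9\kappa)\big)^{9\kappa S}\,K^{(9\kappa+3K^2\sqrt\kappa)S},$$
which is at most $m$ for small $\kappa$ and large $S$.

**Step 2: Choosing test states.** For $v\in\Pi_0$, let $I_v$ consist of the states $s\in I$ such that

- $r(s,1)\in[1/3,1/2]$, and $r(s,3)\ge5/6$ if $K\ge3$;
- $|\langle M_{s,a},V^v\rangle|\le1/12$ for all $a\ne2$.

The first condition does not involve $v$, and holds independently across states with probability at least $1/36$. For each $v$, the second fails at no more than $144H^2S^{3/4}$ states. With high probability, $|I_v|\ge|I|/40$ for every $v$. If $K\ge3$ and $s\in I_v$, then
$$A^v(s,3)=r(s,3)-r(s,1)+\gamma\langle M_{s,3}-M_{s,1},V^v\rangle\ge1/6.$$

By the pigeonhole principle, there is $\Pi_1\subseteq\Pi_0$ whose members share one set $I_v=I'$, with
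$$|\Pi_1|\ge K^{S-|I|}2^{-|I|}\ge K^{(1-\epsilon/2)S}.$$
From now on we condition on the revealed data.

**Step 3: Imposing one tie.** Let $s\in I'$, and let $\Pi\subseteq\Pi_1$ be independent of the hidden data at $s$, with $\delta|\Pi|\ge m$. Write $R=r(s,2)$ and $p=P(\cdot|s,2)$. For $v\in\Pi$,
$$A^v(s,2)=R-Y_v,\qquad Y_v:=V^v(s)-\gamma\langle p,V^v\rangle.$$
Let $Z$ be the fraction of $v\in\Pi$ with $|R-Y_v|\le\delta$. For large $S$ we have $\delta\le1/8$.

By Step 2, $\mathbb EY_v=r(s,1)+\gamma\langle M_{s,1},V^v\rangle\in[1/4,3/4]$. By (7), $\operatorname{Var}Y_v\le H^2/S$. So $Y_v\in[1/8,7/8]$ with probability at least $1/2$. Since $R$ is uniform and independent of $p$, we get $\mathbb EZ\ge\delta$.

If $v,v'$ are not close, then $Y_v-Y_{v'}$ is log-concave with standard deviation at least $\omega:=\gamma\kappa/\sqrt{S+1}$. Thus $\Pr[|Y_v-Y_{v'}|\le2\delta]\le4\delta/\omega$. Conditioning on $p$ shows that both policies are counted in $Z$ with probability at most $8\delta^2/\omega$.

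Close pairs form a fraction at most $m/|\Pi|\le\delta$ of all ordered pairs, and each is counted with probability at most $2\delta$. Hence $\mathbb EZ^2\le10\delta^2/\omega$. The Paley–Zygmund inequality gives
$$\Pr[Z\ge\delta/2]\ge\omega/40.\tag{8}$$

**Step 4: Imposing $k$ ties.** Start with $\Pi=\Pi_1$ and reveal the hidden data at the states of $I'$ one at a time. If $Z\ge\delta/2$, record a success and keep only the policies counted in $Z$. Otherwise leave $\Pi$ unchanged. Stop after $k$ successes. Before that time,
$$\delta|\Pi|\ge|\Pi_1|(\delta/2)^k\ge K^{\epsilon S/2}2^{-k}\ge m$$
for large $S$. So (8) applies to every trial, conditionally on the earlier ones.

Choose $c$ such that $|I'|\omega/40\ge2c\sqrt S$ for large $S$. By comparison with a binomial variable and Chernoff's bound, the probability of fewer than $k$ successes is at most $e^{-c\sqrt S/4}$. After $k$ successes, $\Pi$ is nonempty and any member is the required policy. A union bound over $k$ completes the proof. ∎

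### E.3. Proof of Theorem 6

Take $v$ from Lemma 13, and mix actions 1 and 2 equally at its $k$ states. At each such state $u_s=1/2$, and drawing action 1 contributes at least $S^{-2}\cdot\frac12\cdot\frac19\cdot\frac12$ to $N$. Together with Lemma 10, this gives
$$\bar u=\frac k{2S},\qquad N\ge\frac k{36S^2},\qquad\|\nabla f\|_1\le3H^2\delta.\tag{9}$$

Apply Lemma 13 with $\epsilon/2$. The case $k=1$ gives
$$\varrho\ge\frac{K^{(1-\epsilon/2)S}}{108S^2H^2}\ge K^{(1-\epsilon)S}$$
for large $S$.

Conversely, each $A^v(s,a)$ with $a\ne v(s)$ has density at most one, as in Appendix D. A union bound gives
$$\Pr[\Delta\le S^{-2}K^{-S}]\le2K/S.\tag{10}$$
Theorem 2 then yields $\varrho\le K^{(1+\epsilon)S}$ with high probability.

Next let $C=(\ln K)/c$, $x\le e^{-C\sqrt S}$ and $k=\lfloor(1-\epsilon)\lambda(x)\rfloor\le c\sqrt S$. The lower bounds on $U$ and $\Phi$ are trivial if $k=0$. Otherwise $\delta=K^{-(1-\epsilon/2)S/k}\le x^{1+\epsilon/2}$, so $3H^2\delta<x$ for large $S$, and they follow from (9). The upper bounds follow from Theorem 5 and Lemma 12. ∎

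### E.4. Proof of Corollary 7

Let $\epsilon'=\epsilon/5$, and let $n$ be the least integer with $3H^2K^{-(1-\epsilon')n}<x$. For small $x$, the integer $n$ is large and $n\ln K\le(1+2\epsilon')\ln(1/x)$.

By Lemmas 12 and 13 and Fubini's theorem, some kernel on $n$ states has $C_\infty\le5\sqrt K$ and satisfies the conclusion of Lemma 13, for $k=1$ and $\epsilon'$, with probability at least $1-\epsilon'$ over the rewards. Take $S/n$ disjoint copies of this kernel. This leaves $C_\infty$ unchanged.

The copies have independent rewards. With probability tending to one, the number $k$ of copies that contain such a tie satisfies
$$k\ge(1-2\epsilon')S/n\ge(1-\epsilon)\lambda(x).$$
Combine the corresponding policies and apply (9). ∎

## Appendix F. Proof of Theorem 8

### F.1. Part (a)

**Bandits.** The Hessian is $\operatorname{diag}(\nabla f)-\pi\nabla f^\top-\nabla f\,\pi^\top$, so its norm is at most $3\|\nabla f\|_2$ [13]. Since $\|\eta g\|_2\le\sqrt2/20$, Grönwall's inequality shows that the gradient norm grows by a factor of at most $5/4$ along the step. By Taylor's theorem and Theorem 1,
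$$\mathbb Ef(\theta^+)-f(\theta)\ge\eta\|\nabla f\|_2^2-\tfrac{15}8\eta^2\|\nabla f\|_2N\ge\eta\,(1-7\eta/\Delta)\|\nabla f\|_2^2.$$

**MDPs.** Differentiate along $\theta+ty$ for $t\in[0,1]$. Put $m=\|y\|_\infty$ and $\psi(s,a)=y(s,a)-\sum_b\pi(b|s)y(s,b)$, so that $\pi'=\pi\psi$ and $|\psi|\le2m$. The Bellman equation gives $Q'=\gamma PV'$ and
$$(I-\gamma P^\pi)V'=\sum_a\pi\psi A^\pi,\qquad(I-\gamma P^\pi)V''=\sum_a\pi\psi^2A^\pi+2\sum_a\pi\psi Q'.$$
Hence $\|V'\|_\infty\le2mHG$ and $\|V''\|_\infty\le12m^2H^2G$.

The function $G$ is Lipschitz in $t$, with $|G'|\le2mG+2\|V'\|_\infty\le6mHG$ almost everywhere. If $m\le1/(12H)$, then $G$ at most doubles along the segment, and
$$f(\theta+y)\ge f(\theta)+\langle\nabla f,y\rangle-12H^2G(\theta)\,m^2.$$
This applies to $y=\eta g$, since $\|g\|_\infty\le H^2$ and $\Delta\le H$. Take expectations and use $\mathbb Em^2\le\eta^2N$, (2), and the upper bound of Theorem 2, whose proof did not need $r_{\min}>0$. We obtain
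$$\mathbb Ef(\theta^+)-f(\theta)\ge\eta\,\big(1-72S^2K^2H^7\eta/\Delta\big)\|\nabla f\|_2^2.\qquad∎$$

### F.2. Part (b)

The first claim follows from part (a) and (10).

For the second, take $v$ and $s$ from Lemma 13 with $k=1$ and $\delta=K^{-(1-\epsilon/2)S}$. With high probability, $r_{\min}\ge S^{-2}$ as well. Fix $\eta\in[K^{-(1-\epsilon)S},1]$ and set
$$C_1=e^{2H^2},\qquad z=\frac{\eta}{4HS^3},\qquad p=\frac{z^2}{20HC_1\eta}.$$

In Lemma 11, choose the policy $\pi$ with $\nu=\big(\frac{1-p}2,\frac{1-p}2,p,0,\dots,0\big)$. Write $\pi_a=\pi(a|s)$. Then $\pi_1,\pi_2\ge1/(4H)$ and $\pi_3\le Hp\le1/2$. The update $\pi^+\propto\pi e^{\eta g}$ and its expected value are continuous in $\pi$, so it suffices to prove a strict decrease at this policy.

Only state $s$ changes. If action $a$ is drawn there, then $\nu^+\propto\nu e^y$, where $y=h(e_a-\pi(\cdot|s))$ and $\eta/S^3\le h\le\eta H^2$.

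**The better action loses weight.** If $a\in\{1,2\}$, then $y_3\le0$, $y_1+y_2\ge0$ and $|y_1-y_2|/2\ge h\min\{\pi_1,\pi_2\}\ge z$. Therefore
$$\nu_3^+\le\frac p{p+(1-p)\cosh z}\le p\,(1-z^2/5).$$
If $a=3$, then $\nu_3^+\le pe^{2\eta H^2}\le p(1+C_1\eta)$. Combining the two cases,
$$\mathbb E\nu_3^+-p\le-\frac{pz^2}{10}+HC_1\eta p^2=-\frac{pz^2}{20}=-c'\eta^3S^{-12},$$
where $c'>0$ depends only on $\gamma$.

**The tied action cannot compensate.** Below, implicit constants depend only on $K$ and $\gamma$. Since $\sum_a\pi_a|A^v(s,a)|\le\delta+H^2p$, Lemma 9 gives $\|\nabla f(\pi)\|_1=\mathcal O(\delta+p)=\mathcal O(\eta)$. Thus $\mathbb Ey=\eta\nabla f(s,\cdot)=\mathcal O(\eta^2)$, and $\|y\|_2^2=\mathcal O(\eta^2)$. The softmax has bounded first and second derivatives, so $|\mathbb E\nu_2^+-\nu_2|=\mathcal O(\eta^2)$.

Finally, $A^v(s,1)=0$, $|A^v(s,2)|/c_2\le H\delta$ and $A^v(s,3)/c_3\ge1/6$. Lemma 11 yields
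$$\frac{\mathbb Ef(\pi^+)-f(\pi)}{\alpha}\le-\frac{c'}6\,\eta^3S^{-12}+\mathcal O(\delta\eta^2).$$
Since $\delta/\eta\le K^{-\epsilon S/2}$, the right side is negative for large $S$, uniformly over the stated range of $\eta$. ∎
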